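\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}

\title{Community Detection with Ricci Flow:\\ A Short Proof by Tree Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Ricci flow finds communities in a network by making the edges between them longer than the edges inside them. Ni, Lin, Luo and Gao supported this method with a theorem on a family $G(a,b)$ of linked cliques, using three transport plans and a computer algebra calculation. We give a short, self-contained proof. Throughout the flow the metric of $G(a,b)$ is a tree metric, so a single formula gives every Wasserstein distance. The separation of the communities then follows from one line of inequalities, and the exact asymptotics from the positivity of a $2\times2$ matrix.
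\end{abstract}

\section{Introduction}

Many networks are made of communities, that is, dense groups of nodes with few edges between groups. Ni, Lin, Luo and Gao~\cite{NLLG} proposed to find them geometrically. Their discrete Ricci flow, built on Ollivier's curvature~\cite{Oll}, repeatedly replaces the weight of an edge by the cost of moving the neighborhood of one endpoint onto that of the other. Edges that become long are then cut.

The theorem of their paper concerns a graph $G(a,b)$ formed by $b+1$ cliques of size $a+1$, with $a>b\ge2$. Its proof has two parts. A transport plan is designed for each of three types of edges, and its optimality is asserted. The eigenvalues and leading eigenvector of the resulting $3\times3$ matrix are then obtained with Maple.

\subsection{Our Contribution}

We observe that replacing each clique of $G(a,b)$ by a star turns the graph into a tree without changing any distance, at every step of the flow. On a tree, transport cost is found by counting the mass on each side of each edge. Thus we construct no transport plans for $G(a,b)$ and need no certificates of optimality.

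For the asymptotics, we use that a $2\times2$ matrix has positive entries, and never compute its eigenvalues. This replaces the Maple calculation. It also shows that the leading coefficient is nonzero, a point left unchecked in~\cite{NLLG}.

We recover the full asymptotic formula of~\cite{NLLG} for all $a>b\ge2$. With no extra work, we get strict separation at every step, and we improve the bound on the limiting ratio of intra-community to inter-community weights from $1$ to $1/\sqrt2$.

\subsection{Related Work}

The graph family, its three edge types, the recursion~\eqref{eq:rec} and the preservation of the order $x\ge y\ge z$ all appear in~\cite{NLLG}. We prove what we need of them afresh. The closest later treatment known to us is by Tian, Lubberts and Weber~\cite{TLW}. They study the flow on such graphs by giving, for each edge type, a transport plan together with a $1$-Lipschitz function that proves it optimal. Feng and Weber~\cite{FW} use the recursion of~\cite{NLLG} to study modularity. Li and M\"unch~\cite{LM} prove that a discrete flow with surgery converges on general finite graphs, but their theorem does not say which edges become long.

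Our tools are classical. The transport formula on trees can be found in Evans and Matsen~\cite{EM}. It is well known that graphs whose blocks are cliques have tree metrics~\cite{How}, and the limit theorem for positive matrices is Perron's~\cite{Per}. When the graph is itself a tree, Robertson~\cite{Rob} uses the transport formula to compute curvature, and Bai, Cheng and Hua~\cite{BCH} study constant curvature metrics through Perron eigenvectors. Iwasaki, Le and Hino~\cite{ILH} define a fast variant of the flow by transporting along a spanning tree, which in general changes distances. The tree used here has extra vertices and preserves them.

\section{Classical Theory of Optimal Transport and Positive Matrices}

We recall two standard facts, with proofs for completeness.

\subsection{Optimal transport on a tree}

Let $\mu,\nu$ be probability measures on a finite metric space. A \emph{transport plan} is a nonnegative matrix $A$ with row sums $\mu$ and column sums $\nu$. The \emph{Wasserstein distance} $W(\mu,\nu)$ is the minimum of $\sum_{u,v}A(u,v)d(u,v)$ over all plans.

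\begin{lemma}[see \cite{EM}]\label{lem:tree}
In a finite tree with edge lengths $\ell_e>0$, let $S_e$ be the set of vertices on one side of the edge $e$. Then
\[
W(\mu,\nu)=\sum_e \ell_e\,|\mu(S_e)-\nu(S_e)|.
\]
\end{lemma}

\begin{proof}
A plan pays $\ell_e$ for each unit of mass crossing $e$, and the net mass leaving $S_e$ is $\mu(S_e)-\nu(S_e)$. So it suffices to show that an optimal plan never crosses $e$ in both directions. If two portions of equal positive mass did so, each could stop on reaching $e$ and finish the other's route. This would give a cheaper plan.
\end{proof}

\subsection{Positive matrices}

\begin{lemma}[Perron~\cite{Per}]\label{lem:perron}
If a $2\times2$ matrix $M=(m_{ij})$ has positive entries, there is $\lambda>m_{11}$ such that $(M/\lambda)^n$ converges to a matrix $P$ with positive entries.
\end{lemma}

\begin{proof}
The characteristic polynomial is negative at $m_{11}$ and $m_{22}$, so both lie strictly between two real eigenvalues $\lambda'<\lambda$. Hence $P=(M-\lambda'I)/(\lambda-\lambda')$ has positive entries. Evaluating on eigenvectors gives $M^n=\lambda^nP+(\lambda')^n(I-P)$, and $|\lambda'|<\lambda$ because the trace is positive.
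\end{proof}

\section{Discrete Ollivier Ricci Flow}

Let $G$ be a finite connected graph with positive edge weights and shortest path distance $d$. Let $\mu_u$ be the uniform probability measure on the neighbors of $u$. The curvature $K_0$ of~\cite{NLLG}, which is the case $\alpha=p=0$ there, is $\kappa_{uv}=1-W(\mu_u,\mu_v)/d(u,v)$. The \emph{Ricci flow} starts with all weights equal to $1$ and updates them simultaneously by
\[
w^{(n+1)}_{uv}=\bigl(1-\kappa^{(n)}_{uv}\bigr)\,d^{(n)}(u,v)=W^{(n)}(\mu_u,\mu_v),
\]
where the superscript $(n)$ refers to the weights $w^{(n)}$. The update commutes with scaling, so normalizing after each step would not affect ratios of weights.

\section{Results}

The graph $G(a,b)$ consists of disjoint cliques $C_1,\dots,C_{b+1}$, the \emph{communities}, each on $a+1$ vertices. Each $C_i$ has one \emph{gateway} $u_i$, and every two gateways are joined by an edge, called a \emph{bridge}. Put $L_i=C_i\setminus\{u_i\}$. The intra-community edges are the \emph{gateway edges}, from $u_i$ to $L_i$, and the \emph{inner edges}, within $L_i$. By symmetry, edges of the same type always have the same weight. Let $x_n$, $y_n$ and $z_n$ be the weights of the bridges, gateway edges and inner edges after $n$ steps.

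\begin{theorem}\label{thm:main}
For all integers $a>b\ge2$, the Ricci flow detects the communities of $G(a,b)$, in the following sense.
\begin{enumerate}
\item[(i)] For every $n\ge1$ we have $x_n>y_n>z_n=a^{-n}$. Hence cutting the edges heavier than any threshold in $[y_n,x_n)$ leaves exactly $C_1,\dots,C_{b+1}$.
\item[(ii)] There are constants $K>0$, $\lambda>1/a$ and $0<k<1/\sqrt2$, depending on $a$ and $b$, such that
\[
x_n=K\lambda^n+o(\lambda^n),\qquad y_n=kK\lambda^n+o(\lambda^n).
\]
In particular $y_n/x_n\to k$, and $z_n/x_n\to0$ exponentially fast.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

Theorem~4.1 of~\cite{NLLG} is worded as saying that intra-community weights shrink asymptotically faster than inter-community weights. Its precise form is the last displayed formula of its proof, which is the asymptotic formula for $(x_n,y_n,z_n)$ above, with $0<k<1$. The text after that display also describes the gateway edges as $o(\lambda^n)$. That remark conflicts with the display, and (ii) shows that it is false for every $a>b\ge2$. Relative to the bridges, the inner edges shrink to zero and the gateway edges shrink by the factor $k$.

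\section{Conclusion}

The Ricci flow on $G(a,b)$ is linear because the evolving metric stays on a tree of fixed shape, and the positivity of its coefficients determines the long-time behavior. Formula~\eqref{eq:W} below holds for arbitrary probability measures. It may therefore help with the weight-dependent measures ($p>0$) of~\cite{NLLG}, for which the recursion is nonlinear and which we do not treat.

\appendix
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Put $s=a+b$ and $c=b-s/a=b-1-b/a$. Since $a>b\ge2$, we have
\begin{equation}\label{eq:par}
0<c<b\le a-1,\qquad\text{and so}\qquad b/s>1/a .
\end{equation}

\begin{lemma}\label{lem:step}
If the three weights satisfy $x\ge y\ge z>0$, then one step of the flow changes them to
\begin{equation}\label{eq:rec}
x'=\frac{(a-1)x+2ay}{s},\qquad y'=\frac{bx+cy+z}{s},\qquad z'=\frac za,
\end{equation}
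and $x'>y'>z'>0$.
\end{lemma}

\begin{proof}
Add new vertices $o,o_1,\dots,o_{b+1}$, and form the tree with the following edges and lengths, for all $i$ and all $v\in L_i$:
\[
o\ \overset{x/2}{\rule[0.5ex]{4em}{0.4pt}}\ u_i\
\overset{y-z/2}{\rule[0.5ex]{4em}{0.4pt}}\ o_i\
\overset{z/2}{\rule[0.5ex]{4em}{0.4pt}}\ v .
\]
The tree distance between the ends of any edge of $G(a,b)$ equals the weight of that edge, so tree distance is at most graph distance. Conversely, skipping the new vertices in a tree path between old vertices gives a path of $G(a,b)$ of the same length. So the two distances agree. By Lemma~\ref{lem:tree}, for probability measures $\mu,\nu$ on $G(a,b)$ and $\sigma=\mu-\nu$,
\begin{equation}\label{eq:W}
W(\mu,\nu)=\frac x2\sum_i|\sigma(C_i)|+\Bigl(y-\frac z2\Bigr)\sum_i|\sigma(L_i)|+\frac z2\sum_i\sum_{q\in L_i}|\sigma(q)|.
\end{equation}
Take $\mu,\nu$ to be the measures at the two ends of an edge. With $v,v'\in L_1$ distinct, the three sums are as follows.
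\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|ccc}
\text{edge}&\sigma&\sum|\sigma(C_i)|&\sum|\sigma(L_i)|&\sum|\sigma(q)|\\ \hline
u_1u_2&\frac1s(\one_{L_1}-\one_{u_1}-\one_{L_2}+\one_{u_2})&2(a-1)/s&2a/s&2a/s\\
vu_1&\frac1a\one_{C_1\setminus\{v\}}-\frac1s\one_{L_1\cup\{u_2,\dots,u_{b+1}\}}&2b/s&c/s&(c+2)/s\\
vv'&\frac1a(\one_{v'}-\one_v)&0&0&2/a
\end{array}
\]
In the middle row, $\sigma(C_1)=b/s$ and $\sigma(L_1)=b/s-1/a=c/s$, and the only negative value of $\sigma$ on $L_1$ is $\sigma(v)=-1/s$. Substituting the rows in~\eqref{eq:W} gives~\eqref{eq:rec}. Finally, by~\eqref{eq:par},
\[
sx'>bx+(c+1)y\ge sy'>bz>sz'>0.\qedhere
\]
\end{proof}

Part (i) follows by induction from $x_0=y_0=z_0=1$.

For part (ii), put $\xi_n=(x_n,y_n)^t$. Then~\eqref{eq:rec} reads
\begin{equation}\label{eq:mat}
\xi_{n+1}=M\xi_n+a^{-n}f,\qquad
M=\frac1s\begin{pmatrix}a-1&2a\\ b&c\end{pmatrix},\qquad
f=\frac1s\begin{pmatrix}0\\1\end{pmatrix}.
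\end{equation}
Take $\lambda$ and $P$ from Lemma~\ref{lem:perron}. By~\eqref{eq:par}, $\lambda>(a-1)/s>1/a$, so $\sum_j(a\lambda)^{-j}$ converges. The powers of $M/\lambda$ are bounded, and dominated convergence gives
\[
\frac{\xi_n}{\lambda^n}
=\Bigl(\frac M\lambda\Bigr)^{n}\xi_0+\frac1\lambda\sum_{j=0}^{n-1}(a\lambda)^{-j}\Bigl(\frac M\lambda\Bigr)^{n-1-j}f
\ \longrightarrow\ P\Bigl(\xi_0+\frac{a}{a\lambda-1}\,f\Bigr).
\]
Both entries of the limit are positive; call them $K$ and $kK$. Dividing~\eqref{eq:mat} by $K\lambda^n$ and letting $n\to\infty$, we get $s\lambda=a-1+2ak$ and $s\lambda k=b+ck$. Therefore
\[
2ak^2=b-(a-1-c)k<b<a,
\]
so $k<1/\sqrt2$. This completes the proof.\qed

\end{document}
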